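# TIGHT BOUNDS FOR APPROXIMATING MATRICES BY PRODUCTS OF COMPLEX DIAGONAL AND CIRCULANT MATRICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The known guarantees for deep diagonal-circulant networks truncate each weight matrix to rank $k$ and then spend about $4k$ diagonal and circulant factors on it. At vanishing error, parameter counting shows that this order is optimal. In this paper, we show that it is not optimal at fixed accuracy. For $0<\epsilon\le1/2$, the number of complex factors needed to approximate every $n\times n$ matrix of rank at most $k\le n$ and norm at most $1$, within $\epsilon$ in operator norm, is
$$\Theta\!\left(\frac{k\log(1/\epsilon)}{\log(k/\epsilon)}\right).$$
In particular, $O(n/\log n)$ factors approximate any matrix to any fixed relative accuracy, although they have far fewer weights than the matrix has entries. More generally, we determine the worst-case number of factors under any prescribed upper bounds on the singular values, up to constant factors in this number and in the accuracy. The size of the weights is not restricted.

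## 1 INTRODUCTION

Dense layers account for much of the memory used by a neural network. A diagonal or circulant matrix has only $n$ weights, so it is natural to replace a dense $n\times n$ layer with a short product of such matrices. How short this product can be determines how much is saved.

Huhtanen & Perämäki (2015) showed that $2n-1$ factors approximate any complex matrix arbitrarily well. *The Expressive Power of Deep Neural Networks with Circulant Matrices* (Anonymous; see also Araujo et al., 2019) lowered this to $4k+1$ for matrices of rank $k$, where $k$ divides $n$. That paper handles a general matrix by first truncating its singular value decomposition (SVD). For a unitary matrix, truncation discards nothing, and the resulting product has more weights than the dense layer.

In this paper, we determine how far this method can be improved. Suppose that $k$ singular values are at least $\epsilon$. Truncation pays a constant number of factors for each of them. We show that the right worst-case price of a singular value $\sigma_j$, for an error of order $\epsilon$, is of order
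$$\min\left\{1,\ \frac{\log(2\sigma_j/\epsilon)}{\log(2k)}\right\}.$$
Truncation therefore wastes a factor of order $\log k$ on flat spectra at fixed accuracy, and also on polynomially decaying spectra. Our lower bound shows that nothing more can be gained in the worst case, even with unbounded weights.

The difficult half is the upper bound. It requires each weight to carry about $\log k$ bits, all of which remain visible at constant resolution. A matrix product is linear in each factor, and it has no nonlinearity with which to read off the digits of a weight. We obtain the effect from a recursive construction based on quantum expanders. The construction uses complex factors, and its constants are far too large for practical use.

## 2 RELATED WORK

A first line of work counts the factors needed for exact or arbitrarily accurate representation. Besides the results above, Girouard & Quesada (2025) decompose a unitary matrix of even order $n$ into $2n+5$ diagonal unitary matrices separated by Fourier transforms. Moczulski et al. (2015) use diagonal-circulant decompositions to design compact layers. Parameter counting prevents any result of this kind from going below order $n$, or order $k$ for rank $k$. We know of no earlier $o(n)$ bound valid for all matrices at a fixed small relative error.

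Logarithmic savings are classical in circuit complexity (Lupanov, 1956), but there the information is stored in wiring that depends on the target. Our architecture is fixed. ReLU networks can store many bits per weight by bit extraction (Bartlett et al., 1998), which relies on the activation function. The closest lower bound we know is that of Knill (1995), who shows that approximating most unitary maps on $k$ basis vectors in dimension $n$ takes $g$ quantum gates with $g\log g=\Omega(kn)$. His covering argument uses the boundedness of the gates. We use the sign-pattern bound of Warren (1968) instead.

Our construction borrows several tools. The expander is that of Gross & Eisert (2008), which rests on the theorem of Margulis and Gabber–Galil. Doubling a construction across an expander follows the pattern of Impagliazzo et al. (1994). Multiplication by commutators is used as in Ben-Or & Cleve (1992). Mixing a matrix randomly before quantizing its blocks is familiar from model compression (Tseng et al., 2024), and our iteration on the residual is a form of matching pursuit (Mallat & Zhang, 1993).

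## 3 APPROXIMATING DENSE LAYERS WITH FEW CIRCULANT MATRICES

### 3.1 PRELIMINARIES ON DIAGONAL-CIRCULANT PRODUCTS

Matrices are complex unless stated otherwise. A matrix is *Toeplitz* if its $(i,j)$ entry depends only on $i-j$, and *circulant* if it depends only on $i-j$ modulo its order. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\log$ for the logarithm in base $2$. Implied constants are absolute unless indicated.

**Definition 1** (Number of factors). *Let $\sigma=(\sigma_1\ge\dots\ge\sigma_n\ge0)$, and let $\mathcal A(\sigma)$ be the set of $n\times n$ matrices whose $j$-th singular value is at most $\sigma_j$ for all $j$. We denote by $m(\sigma,\epsilon)$ the least $m\geq 1$ such that every $A\in\mathcal A(\sigma)$ satisfies $\|A-B_1\cdots B_m\|\le\epsilon$ for some matrices $B_i$, each diagonal or circulant.*

Merging neighbours and appending identities, we may always assume that the two kinds of factors alternate.

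**Definition 2** (Weighted rank). *For $0<\epsilon\le\sigma_1$, let $k=\#\{j:\sigma_j\ge\epsilon\}$ and*
$$\Psi(\sigma,\epsilon)=\sum_{j=1}^k\psi_j,\qquad \psi_j=\min\left\{1,\frac{\log(2\sigma_j/\epsilon)}{\log(2k)}\right\}.$$

Note that $k/\log(2k)\le\Psi(\sigma,\epsilon)\le k$.

### 3.2 THE OPTIMAL NUMBER OF FACTORS

Can diagonal-circulant products compress every matrix? How much better than SVD truncation can they do? Our main result answers both questions.

**Theorem 1.** *There is an absolute constant $c_1$ such that, for all $n$, all $\sigma$ and all $0<\epsilon\le\sigma_1$,*
$$m(\sigma,2\epsilon)\le c_1\Psi(\sigma,\epsilon)\qquad\text{and}\qquad m(\sigma,\epsilon/2)\ge\frac{\Psi(\sigma,\epsilon)}{53}.$$

**Corollary 1.** *Let $1\le k\le n$ and $0<\epsilon\le1/2$. The number of factors needed to approximate within $\epsilon$ every $n\times n$ matrix of rank at most $k$ and norm at most $1$ is $\Theta\big(k\log(1/\epsilon)/\log(k/\epsilon)\big)$.*

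*Proof.* Let $\sigma$ consist of $k$ ones followed by zeros. Both $\Psi(\sigma,\epsilon/2)$ and $\Psi(\sigma,2\epsilon)$ have order $k\min\{1,\log(1/\epsilon)/\log(2k)\}$, which is the stated order. □

The count by parameters thus has the right order only once $\epsilon$ is polynomially small in $k$.

The proof of Theorem 1 is in Section 6. The logarithm comes from Proposition 2, which gives $\exp(\Omega(bL\log L))$ well separated unitary matrices of order $b$, each using $O(L)$ factors, where $L$ is a small power of $b$. We use them as a codebook and show that it correlates well with any residual, once a low-rank part is removed and the rest is mixed randomly. Iterating gives approximation in Frobenius norm, and a recursion on the rank upgrades it to operator norm.

The upper bound transfers to networks. Write $f_{A,a}(x)=\mathrm{ReLU}(Ax+a)$, where ReLU acts separately on real and imaginary parts. A *deep diagonal-circulant ReLU network* is a composition of maps $f_{DC,a}$ with $D$ diagonal and $C$ circulant.

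**Corollary 2.** *Let $\mathcal N=f_{A_l,a_l}\circ\dots\circ f_{A_1,a_1}$ with all $A_i\in\mathcal A(\sigma)$. Let $\mathcal X\subset\mathbb C^n$ be compact, and let $R$ bound the norm of the input of every layer over $\mathcal X$. For $0<\epsilon\le\sigma_1$, there is a deep diagonal-circulant ReLU network $\mathcal N'$ of width $n$ and depth $O(l\,\Psi(\sigma,\epsilon))$ such that*
$$\|\mathcal N(x)-\mathcal N'(x)\|\le4\epsilon R\,(1+\sigma_1+\dots+\sigma_1^{l-1})\qquad(x\in\mathcal X).$$

*Proof.* Approximate $A_i$ within $2\epsilon$ by Theorem 1. Scale the product down if necessary, so that its norm is at most $\sigma_1$ and its error is at most $4\epsilon$. Since ReLU is $1$-Lipschitz, the errors after successive layers satisfy $e_i\le\sigma_1e_{i-1}+4\epsilon R$.

To split a product into layers, we use the device of Anonymous (Lemma 1). The biases add a large multiple of $(1+\mathrm i)(1,\dots,1)^T$ to each intermediate vector, so that ReLU acts as the identity, and the next bias removes its effect. □

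This error bound has the form of Corollary 2 of Anonymous, with $\Psi$ replacing the truncation rank in the depth. Our lower bound concerns matrix products, and does not cover networks that make other use of their activations.

## 4 EVALUATION ON STANDARD SPECTRA

Table 1 evaluates Theorem 1 on three spectra. Throughout, $\epsilon\le1/2$.

| Singular values | Range | SVD truncation | Optimal |
|---|---|---|---|
| $\sigma_j=1$ | $\epsilon$ fixed, $n\ge2$ | $n$ | $n/\log n$ |
| $\sigma_j=j^{-\alpha}$ | $\alpha>0$ fixed, $\epsilon\ge n^{-\alpha}$ | $\epsilon^{-1/\alpha}$ | $\epsilon^{-1/\alpha}/\log(1/\epsilon)$ |
| $\sigma_j=2^{1-j}$ | $\epsilon\ge2^{-n}$ | $\log(1/\epsilon)$ | $\log(1/\epsilon)$ |

*Table 1: Order of the worst-case number of factors for error $\epsilon$. Constants may depend on the fixed parameter.*

The first row follows from Corollary 1. For the others, take $\epsilon'\in\{\epsilon/2,2\epsilon\}$ in Definition 2.

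In the second row, $k$ has order $\epsilon^{-1/\alpha}$, and
$$\sum_{j\le k}\log(2\sigma_j/\epsilon')=k\log(2k^{-\alpha}/\epsilon')+\alpha\log(k^k/k!)=O_\alpha(k).$$
Hence $\Psi$ has order $k/\log(2k)$, and the saving grows as the accuracy improves.

In the third row, $\psi_j=1$ for $j\le k-\log k$, so truncation is already optimal in order.

## 5 CONCLUSIONS

We have determined, up to constants, how many complex diagonal and circulant factors are needed to approximate all matrices whose singular values obey given bounds. At fixed relative accuracy, every dense layer can be replaced by a product with $O(n^2/\log n)$ weights, and this order is optimal. We leave open whether the same saving is possible for unitary targets when every factor must be unitary.

## REFERENCES

Anonymous. The expressive power of deep neural networks with circulant matrices. Manuscript under double-blind review.

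A. Araujo, B. Negrevergne, Y. Chevaleyre, and J. Atif. Understanding and training deep diagonal circulant neural networks. arXiv:1901.10255, 2019.

P. Bartlett, V. Maiorov, and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 10, 1998.

M. Ben-Or and R. Cleve. Computing algebraic formulas using a constant number of registers. *SIAM Journal on Computing*, 21, 1992.

V. Girouard and N. Quesada. Near-optimal decomposition of unitary matrices using phase masks and the discrete Fourier transform. arXiv:2508.20010, 2025.

P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

D. Gross and J. Eisert. Quantum Margulis expanders. *Quantum Information and Computation*, 8, 2008. arXiv:0710.0651.

M. Huhtanen and A. Perämäki. Factoring matrices into the product of circulant and diagonal matrices. *Journal of Fourier Analysis and Applications*, 21, 2015.

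R. Impagliazzo, N. Nisan, and A. Wigderson. Pseudorandomness for network algorithms. In *STOC*, 1994.

E. Knill. Approximation by quantum circuits. arXiv:quant-ph/9508006, 1995.

O. B. Lupanov. On rectifier and switching-and-rectifier schemes. *Doklady Akademii Nauk SSSR*, 111, 1956.

S. Mallat and Z. Zhang. Matching pursuits with time-frequency dictionaries. *IEEE Transactions on Signal Processing*, 41, 1993.

M. Moczulski, M. Denil, J. Appleyard, and N. de Freitas. ACDC: A structured efficient linear layer. arXiv:1511.05946, 2015.

A. Tseng, J. Chee, Q. Sun, V. Kuleshov, and C. De Sa. QuIP#: Even better LLM quantization with Hadamard incoherence and lattice codebooks. In *ICML*, 2024.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS*, 133, 1968.

## 6 SUPPLEMENTAL MATERIAL: TECHNICAL LEMMAS AND PROOFS

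The letter $c$ denotes positive absolute constants that may change from line to line.

### 6.1 Steps and their cost

A *step* is an invertible diagonal matrix, or a matrix $I+DTD'$ with $T$ Toeplitz, $D,D'$ diagonal and $DD'=0$. The *length* $\ell(U)$ of an invertible matrix is the least number of steps with product $U$. It is finite because elementary matrices $I+\alpha e_ie_j^T$, $i\ne j$, are steps. Inverting, transposing, taking complex conjugates, and padding with identity blocks on either side do not increase length.

**Lemma 1.** *An invertible $n\times n$ matrix $U$ is a limit of products of $12\ell(U)$ diagonal and circulant matrices.*

*Proof.* Consider a step $I+DTD'$. Split the indices into two intervals of size at most $\lceil n/2\rceil$, and write $D=D_1+D_2$ and $D'=D_1'+D_2'$ accordingly. The step is the product of the four matrices $I+D_aTD'_{a'}$. Each involves at most $2\lceil n/2\rceil-1\le n$ consecutive diagonals of $T$, so in each of them $T$ can be replaced by a circulant matrix.

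It remains to treat $I+DCD'$ with $C$ circulant. Let $\Delta_t$ be diagonal, with $i$-th entry $D_{ii}/t$ if $D_{ii}\neq0$, $t/D'_{ii}$ if $D'_{ii}\ne0$, and $1$ otherwise. Then $\Delta_t(I+t^2C)\Delta_t^{-1}\to I+DCD'$ entrywise as $t\to0$. □

For an $N\times N$ matrix $M$, let $E_{ij}(M)$ be the $3\times3$ block identity matrix with $M$ added in block $(i,j)$. The *cost* of $M$ is $s(M)=\ell(E_{12}(M))$.

**Lemma 2.** *The permutation exchanging two disjoint intervals of equal size has length at most $4$. Moreover:*

1. *$s(DTD')\le1$ for all diagonal $D,D'$ and Toeplitz $T$. This covers matrices of rank one and matrices with one nonzero diagonal.*
2. *$s(M+M')\le s(M)+s(M')$.*
3. *$s(PM)\le s(M)+2\ell(P)$ for invertible $P$.*
4. *$s(M^T)\le s(M)+8$ and $s(MM')\le2s(M)+2s(M')+32$.*

*Proof.* We have
$$\begin{pmatrix}I&A\\0&I\end{pmatrix}\begin{pmatrix}I&0\\-A^{-1}&I\end{pmatrix}\begin{pmatrix}I&A\\0&I\end{pmatrix}=\begin{pmatrix}0&A\\-A^{-1}&0\end{pmatrix}.\tag{1}$$
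Taking $A=I$ and correcting the sign gives the exchange. Item 1 holds by definition, and item 2 follows from $E_{12}(M)E_{12}(M')=E_{12}(M+M')$. For item 3, conjugate by $P\oplus I\oplus I$.

For item 4, note that $E_{21}$, $E_{13}$ and $E_{32}$ are each conjugate to $E_{12}$ by one exchange. Now use $E_{12}(M)^T=E_{21}(M^T)$ and
$$E_{12}(MM')=E_{13}(M)E_{32}(M')E_{13}(-M)E_{32}(-M').\qquad\square$$

### 6.2 A large codebook of short products

Let $\tau$ be the trace divided by the dimension, and let $|X|=\tau(X^*X)^{1/2}$. Expectations over finite index sets are uniform.

**Lemma 3.** *There is a constant $K\ge27$, a power of $3$, such that for every power of three $b\ge3$ there is a unitary matrix $W_b$ of order $Kb$ with the following properties.*

1. *A direct sum of any number of copies of $W_b$ has length $O(\log b)$.*
2. *If $g,h$ are block diagonal with $K$ blocks of order $b$, and $\tau(g)=\tau(h)=0$, then $|\tau(gW_bhW_b^*)|\le\frac18|g|\,|h|$.*

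*Proof.* Let $\mathcal H$ be the space of traceless $b\times b$ matrices. For odd $b$, Gross & Eisert (2008, Observation 1 and Section 3) construct unitary matrices $u_1,\dots,u_8$ such that $X\mapsto\frac18\sum_xu_xXu_x^*$ has norm at most $5\sqrt2/8$ on $\mathcal H$. Each $u_x$ is a product of $O(1)$ diagonal and circulant unitary matrices. Add $u_9=I$. The average over all nine has norm at most $\lambda=(5\sqrt2+1)/9<1$.

For $x\in[9]$ and $y\in[3]$, put $v_{xy}=u_x$ if $y=1$, and $v_{xy}=I$ otherwise. Define
$$\Lambda:L^2([9];\mathcal H)\to L^2([3];\mathcal H),\qquad(\Lambda h)_y=\mathbb E_x\,v_{xy}h_xv_{xy}^*.$$
Its adjoint is $(\Lambda^*z)_x=(u_x^*z_1u_x+z_2+z_3)/3$. With $a=(|z_1|,|z_2|,|z_3|)^T$,
$$\mathbb E_x|(\Lambda^*z)_x|^2\le\frac19\,a^T\begin{pmatrix}1&\lambda&\lambda\\ \lambda&1&1\\ \lambda&1&1\end{pmatrix}a\le\frac{\sqrt{5+4\lambda^2}}3\,\mathbb E_y|z_y|^2,$$
where we bounded the $3\times3$ matrix by its Frobenius norm. So $\|\Lambda\|\le\theta$ for an absolute constant $\theta<1$. Fix $t\geq 1$ with $\theta^t\le1/8$, and let $K=27^t$.

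For $x\in[9]^t$ and $y\in[3]^t$, put $v_{xy}=v_{x_ty_t}\cdots v_{x_1y_1}$. The map $(h_x)\mapsto(\mathbb E_xv_{xy}h_xv_{xy}^*)_y$ applies $\Lambda$ to one variable at a time, so it has norm at most $1/8$ on $\mathcal H$-valued functions. With $F_p$ the unitary Fourier matrix of order $p$, set
$$W_b=(F_3^{\otimes2t}\otimes I_{3^t}\otimes I_b)\Big(\bigoplus_{x,y}v_{xy}\Big)(I_{9^t}\otimes F_3^{\otimes t}\otimes I_b).$$
Its block in row $(x',y)$ and column $(x,y')$ is $K^{-1/2}v_{xy}$ times a phase. Hence
$$\tau(gW_bhW_b^*)=\mathbb E_{x,y}\,\tau(\bar g_yv_{xy}\bar h_xv_{xy}^*),\qquad\bar g_y=\mathbb E_{x'}g_{x'y},\quad\bar h_x=\mathbb E_{y'}h_{xy'}.$$
Split $\bar g_y$ and $\bar h_x$ into scalar and traceless parts. The scalar parts contribute $\tau(g)\tau(h)=0$, and the mixed terms vanish. The traceless parts have $L^2$ norms at most $|g|$ and $|h|$. Property 2 follows by Cauchy–Schwarz.

For property 1, number the coordinates from $0$ in base $3$. An invertible matrix acting on one or two digits has length $O(1)$. Indeed, Gaussian elimination reduces it to $O(1)$ diagonal and elementary matrices on these digits. An elementary one adds a multiple of one set of coordinates to a disjoint translate of that set, which is a step.

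The fast Fourier transform writes $F_b$ as a product of $O(\log b)$ one-digit transforms, digit exchanges and diagonal matrices. Hence any direct sum of invertible circulant matrices of order $b$ has length $O(\log b)$. Finally, $\bigoplus v_{xy}$ is a product of $O(t)$ direct sums of diagonal matrices and direct sums of circulant matrices. None of these counts depends on the number of copies of $W_b$. □

**Proposition 2.** *Let $J\ge1$ and $b=3K^J$. There is a finite set $\mathcal S$ of unitary matrices of order $b$ such that:*

1. *any direct sum of elements of $\mathcal S$ has length $O(2^J)$;*
2. *distinct elements are at Frobenius distance at least $\sqrt b/40$;*
3. *$\ln\#\mathcal S\ge J2^Jb/30$.*

*Proof.* We define laws $\mu_j$ on the unitary matrices of order $b_j=3K^j$. Let $\mu_0$ be the law of $\mathrm{diag}(e^{\mathrm i\vartheta},e^{-\mathrm i\vartheta},1)$ with $\vartheta$ uniform on the circle. Let $\mu_{j+1}$ be the law of $AW_{b_j}B$, where $A$ and $B$ are each a direct sum of $K$ samples of $\mu_j$, all independent.

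Let $L_j$ be the largest length of a direct sum of matrices in the support of $\mu_j$. Then $L_0=1$ and $L_{j+1}\le2L_j+O(j+1)$, so $L_J=O(2^J)$.

*Each level magnifies small distances.* Put $\phi(U,U')=1-|\tau(U^*U')|$. Let $U=AW_{b_j}B$ and $U'=A'W_{b_j}B'$, and write $\phi_A=\phi(A,A')$, $\phi_B=\phi(B,B')$ and $\xi=\phi_A+\phi_B\in[0,2]$. We have $\tau(U^*U')=\tau(gW_{b_j}hW_{b_j}^*)$ for the unitary matrices $g=A^*A'$ and $h=B'B^*$.

Now $|g-\tau(g)I|^2=1-|\tau(g)|^2\le2\phi_A$, and likewise for $h$. Lemma 3 gives
$$|\tau(U^*U')|\le(1-\phi_A)(1-\phi_B)+\tfrac14\sqrt{\phi_A\phi_B}\le1-\tfrac78\xi+\tfrac14\xi^2.$$
Treating $\xi\le1/2$ and $1/2\le\xi\le2$ separately, we get
$$\phi(U,U')\ge\min\{\tfrac34\xi,\tfrac38\}.\tag{2}$$
By the triangle inequality, $K\xi$ is at least the sum of $\phi$ over the $2K$ pairs of corresponding blocks.

*Collisions are rare.* Let $Z_j(\beta)=\mathbb Ee^{-\beta\phi(U,U')}$ for independent $U,U'\sim\mu_j$. By (2),
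$$Z_{j+1}(\beta)\le Z_j\Big(\frac{3\beta}{4K}\Big)^{2K}+e^{-3\beta/8}.\tag{3}$$
At level $0$, the difference of angles $\vartheta$ is uniform on $[-\pi,\pi]$, and
$$\phi=1-\tfrac13|1+2\cos\vartheta|\ge\tfrac13(1-\cos\vartheta)\ge\vartheta^2/15.$$
Thus $Z_0(\beta)\le2/\sqrt\beta$. Put
$$p_j=(2K)^j,\qquad\beta_j=64J(3/2)^{J-j}p_j,\qquad\zeta=(2/3)^{J/2}.$$
We claim that $Z_j(\beta_j)\le\frac12\zeta^{p_j}$ for $0\le j\le J$. This holds for $j=0$. Since $3\beta_{j+1}/(4K)=\beta_j$, inequality (3) gives, for $j<J$,
$$Z_{j+1}(\beta_{j+1})\le2^{-2K}\zeta^{p_{j+1}}+e^{-24Jp_{j+1}}\le\tfrac12\zeta^{p_{j+1}}.$$
At level $J$, Markov's inequality yields
$$\Pr[\phi(U,U')\le1/800]\le e^{\beta_J/800}\zeta^{p_J}\le e^{-Jp_J/10}.$$

*Packing.* Let $\mathcal S$ be a maximal $\sqrt b/40$-separated subset of the support of $\mu_J$. Assigning each point to a nearest element splits the support into $\#\mathcal S$ cells of Frobenius diameter at most $\sqrt b/20$. Within a cell, $\phi(U,U')\le\|U-U'\|_F^2/(2b)\le1/800$. Two independent samples share a cell with probability at least $1/\#\mathcal S$. Hence $\ln\#\mathcal S\ge Jp_J/10=J2^Jb/30$. □

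### 6.3 From the codebook to arbitrary matrices

Keep $J$, $b$ and $\mathcal S$ as above, and put
$$d=b^3,\qquad q=b^4,\qquad\rho=J2^J/b\le1,\qquad\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}(Y^*X).$$
Gaussian matrices have independent standard complex entries. We use two standard facts (Vershynin, 2018). A $d\times d$ Gaussian matrix satisfies $\mathbb E\|G\|^2=O(d)$. By Sudakov's inequality, $p$ centred jointly Gaussian real variables at pairwise $L^2$ distance at least $a$ have expected maximum at least $ca\sqrt{\ln p}$.

**Lemma 4.** *Let $Y$ be $d\times d$ with $\|Y\|^2\le\|Y\|_F^2/(8b^2)$, and let $G,H$ be independent $d\times d$ Gaussian matrices. Form $V$ by replacing each $b\times b$ block of $GYH$ with an element of $\mathcal S$ that has the largest inner product with it. Then $Z=G^*VH^*$ satisfies*
$$\mathbb E\min_{\alpha\in\mathbb R}\|Y-\alpha Z\|_F^2\le(1-c\rho)\|Y\|_F^2.$$

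*Proof.* Assume $\|Y\|_F=1$. A block of $GYH$ is $G_0YH_0$, where $G_0$ and $H_0$ are independent Gaussian matrices of sizes $b\times d$ and $d\times b$. The matrix $\Gamma=H_0^*Y^*YH_0$ has mean $I$, and each entry has variance $\operatorname{tr}((Y^*Y)^2)\le1/(8b^2)$. So $\mathbb E\|\Gamma-I\|_F^2\le1/8$, and $\Gamma\succeq I/2$ with probability at least $1/2$.

Condition on such an $H_0$. For distinct $S,S'\in\mathcal S$, the variable $\langle G_0YH_0,S-S'\rangle$ is Gaussian with variance
$$\tfrac12\|YH_0(S-S')^*\|_F^2\ge\tfrac14\|S-S'\|_F^2\ge b/6400.$$
By Sudakov's inequality, the expected maximum over $\mathcal S$ is at least $c\sqrt b\sqrt{\rho b^2}$. For every other $H_0$ it is nonnegative. Summing over the $(d/b)^2$ blocks gives
$$\mathbb E\langle Y,Z\rangle=\mathbb E\langle GYH,V\rangle\ge cd^2\sqrt{\rho/b}.$$
Since $\|V\|_F^2=d^2/b$, we also have $\mathbb E\|Z\|_F^2\le\mathbb E\|G\|^2\,\mathbb E\|H\|^2\,d^2/b=O(d^4/b)$. Almost surely $Z\ne0$, and by Cauchy–Schwarz,
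$$\mathbb E\frac{\langle Y,Z\rangle^2}{\|Z\|_F^2}\ge\frac{(\mathbb E\langle Y,Z\rangle)^2}{\mathbb E\|Z\|_F^2}\ge c\rho.$$
The left side is the expected decrease in squared norm for the best $\alpha$. □

**Lemma 5.** *Let $M$ be block diagonal with any number of $q\times q$ blocks, and let $0<\delta\le1/2$. There is $M'$ of the same shape with $\|M-M'\|_F\le\delta\|M\|_F$ and $s(M')=O(q\log(1/\delta)/J)$.*

*Proof.* We first describe one round. Cut the blocks into $d\times d$ *tiles* $M_{ij}$, indexed by their tile row and tile column in $M$. Draw independent Gaussian matrices $G_i$ and $H_j$. Write $M_{ij}=P_{ij}+Y_{ij}$, where $P_{ij}$ is the SVD truncation to rank $8b^2$.

If $\|P_{ij}\|_F\ge\|Y_{ij}\|_F$, subtracting $P_{ij}$ removes at least half of the squared norm. Otherwise,
$$\|Y_{ij}\|^2\le\|P_{ij}\|_F^2/(8b^2)\le\|Y_{ij}\|_F^2/(8b^2),$$
and we also subtract the approximation of $Y_{ij}$ that Lemma 4 gives with $G_i,H_j$. By linearity of expectation, some outcome yields a matrix of the same shape as $M$,
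$$\widetilde M=P+\Big(\bigoplus_iG_i^*\Big)V\Big(\bigoplus_jH_j^*\Big),\qquad\|M-\widetilde M\|_F^2\le(1-c\rho)\|M\|_F^2.$$
Here $P$ and $V$ have the shape of $M$, and each $b\times b$ block of $V$ is a scalar multiple of an element of $\mathcal S$. We bound the cost by Lemma 2.

- Each of the two direct sums has fewer than $2d$ nonzero diagonals, so it costs $O(d)$.
- The $b\times b$ blocks of $V$ lie on fewer than $2q/b=2d$ block diagonals. Each block diagonal has the form $(\bigoplus S_i)DT$, with $S_i\in\mathcal S$, $D$ diagonal and $T$ a shift. Hence $s(V)=O(2^Jd)$.
- The matrix $P$ is a sum of fewer than $2b\cdot8b^2=16d$ matrices, each consisting of one diagonal of tiles of rank at most one. Such a matrix equals $(DTE)(T'D')$ with $D,D'$ diagonal. Here the Toeplitz matrix $T'$ sums $d$ consecutive coordinates, the diagonal matrix $E$ keeps the first coordinate of each tile, and the Toeplitz matrix $T$ copies it across the shifted tile. Hence $s(P)=O(d)$.

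So $s(\widetilde M)=O(2^Jd)$. Repeat on the residual for $O(\log(1/\delta)/\rho)$ rounds and add the results. The total cost is $O(2^Jd\log(1/\delta)/\rho)=O(q\log(1/\delta)/J)$. □

Put $\kappa(r,\delta)=r\log(1/\delta)/\log(2r)$. For integers $r\ge1$ and $0<\delta\le1/2$, this is at least $1$ and nondecreasing in $r$.

**Proposition 3.** *Let $N$ be a power of $3$, let $M$ be $N\times N$ of rank at most $r$, where $r\geq 1$, and let $0<\delta\le1/2$. There is $M'$ with $\|M-M'\|\le\delta\|M\|$ and $s(M')=O(\kappa(r,\delta))$.*

*Proof.* We may assume that $r\le N$ and that $r$ is a power of $3$.

*Nuclear norm.* We first prove the statement with $\|\cdot\|_*$ in place of $\|\cdot\|$. If $r<(3K)^4$, take $M'=M$, since $s(M)\le r=O(1)$. Otherwise choose the largest $J$ with $q\le r$. Then $q$ divides $r$ and $N$, and $\log(2r)=O(J)$.

By the SVD, $M=XY^T$, where $X,Y$ are $N\times N$, vanish outside their first $r$ columns, and satisfy $\|X\|_F^2=\|Y\|_F^2=\|M\|_*$. Cut these columns of $X$ into $r/q$ panels of width $q$. Let $X_t$ be the direct sum of the $q\times q$ blocks of panel $t$. Let $B_t$ have entry $1$ at $(i,j)$ if $i\equiv j\pmod q$ and column $j$ is in panel $t$, and $0$ otherwise. Then $X=\sum_tX_tB_t$ and $s(B_t)\le1$.

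Apply Lemma 5 to each $X_t$ with accuracy $\delta/3$, and put $X'=\sum_tX_t'B_t$. Then $\|X-X'\|_F\le\frac\delta3\|X\|_F$ and $s(X')=O(\kappa(r,\delta))$. Construct $Y'$ likewise. The matrix $X'Y'^T$ costs $O(\kappa(r,\delta))$, and
$$\|M-X'Y'^T\|_*\le\|X-X'\|_F\|Y\|_F+\|X'\|_F\|Y-Y'\|_F\le\delta\|M\|_*.$$

*Operator norm.* Assume $\|M\|=1$. Put $r_i=r3^{-i}$, $\nu_i=\delta r9^{-i-1}$ and $M_0=M$. Given $M_i$ of rank at most $r_i>1$, use the first part to find $M_i'$ with $\|M_i-M_i'\|_*\le\nu_i$. Let $M_{i+1}$ be the SVD truncation of $M_i-M_i'$ to rank $r_{i+1}$. Then $\|M_{i+1}\|_*\le\nu_i$, and the discarded part has operator norm at most $\nu_i/r_{i+1}=\delta3^{-i-1}$. When $r_i=1$, put $M_i'=M_i$ and stop.

The sum $M'=\sum_iM_i'$ differs from $M$ by the discarded parts, so $\|M-M'\|\le\delta$. The relative accuracy needed is $\delta/9$ for $i=0$ and $1/9$ afterwards. Hence
$$s(M')=O\Big(\kappa(r,\delta)+\sum_i\frac{r_i}{\log(2r_i)}\Big).$$
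The terms with $r_i\ge\sqrt r$ sum to $O(r/\log(2r))$, and the others sum to $O(\sqrt r)$. □

### 6.4 Removing the auxiliary coordinates

Proposition 3 only produces an off-diagonal block of a larger matrix. We now return to the original width.

**Lemma 6.** *Every unitary matrix of order $2r$ and determinant $1$ is a product of $O(1)$ matrices $\left(\begin{smallmatrix}I&X\\0&I\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}I&0\\X&I\end{smallmatrix}\right)$ with $X$ of order $r$ and $\|X\|\le1$.*

*Proof.* We follow the proof of Whitehead's lemma. For unitary $A$, multiplying the instances of (1) for $A$ and for $-I$ gives $A\oplus A^{-1}$.

A unitary matrix of determinant $1$ is a commutator $PQP^{-1}Q^{-1}$ of unitary matrices: in an eigenbasis, take for $Q$ the cyclic shift and for $P$ the diagonal matrix of partial products of the eigenvalues. Moreover,
$$PQP^{-1}Q^{-1}\oplus I=(P\oplus P^{-1})(Q\oplus Q^{-1})\big((QP)^{-1}\oplus QP\big).$$
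We thus obtain every unitary $A_1\oplus A_2=(A_1A_2\oplus I)(A_2^{-1}\oplus A_2)$ of determinant $1$.

By the cosine-sine decomposition, the given matrix equals
$$(A_1\oplus A_2)\begin{pmatrix}\cos\Theta&-\sin\Theta\\ \sin\Theta&\cos\Theta\end{pmatrix}(B_1\oplus B_2),$$
with $A_i,B_i$ unitary and $\Theta$ diagonal with entries in $[0,\pi/2]$. Moving a scalar between the outer factors makes both of their determinants $1$. The middle factor is the product of an upper, a lower and an upper matrix, with blocks $-\tan(\Theta/2)$, $\sin\Theta$ and $-\tan(\Theta/2)$. □

**Proposition 4.** *Let $U$ be unitary of any order $w$ with $\operatorname{rank}(U-I)\le r$, where $r\geq 1$, and let $0<\delta\le1/2$. There is $U'$ with $\|U-U'\|\le\delta$ and $\ell(U')=O(\min\{r,\kappa(r,\delta)\})$.*

*Proof.* An invertible matrix that differs from $I$ in only one row, or only one column, has length at most $2$. Let $H=I+uv^*$ be invertible with $u_i\neq0$, and let $Q$ be the identity with column $i$ replaced by $u$. Then $Q^{-1}HQ$ differs from $I$ only in row $i$, so $\ell(H)\le6$. By the spectral theorem, $\ell(U)\le6r$.

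For the other bound, we may therefore assume $12\le r\le w$. Split $U$ spectrally into four unitary factors, each differing from $I$ by rank at most $\lceil r/4\rceil$. Correct the determinant of each with a diagonal matrix having at most one entry different from $1$. Since $\lceil r/4\rceil+1\le r/2$, we are reduced to the case $\det U=1$, $r\le w/2$ and $w\ge12$.

Split the coordinates into two intervals of sizes $\lfloor w/2\rfloor$ and $\lceil w/2\rceil$. The range of $U-I$ lies in $\mathcal E_1\oplus\mathcal E_2$ for some $r$-dimensional subspaces supported on the two intervals. The matrix $U$ preserves this sum and is the identity on its orthogonal complement. By Lemma 6, $U$ is a product of $O(1)$ matrices $I+X$, where $X$ maps one interval to the other, has rank at most $r$, and has norm at most $1$.

Let $N$ be a power of $3$ with $w/33<N\le w/11$. Cutting each $X$ into $O(1)$ submatrices, we may assume that its rows and columns lie in two disjoint intervals of size at most $N$. There are still $O(1)$ factors, each of norm at most $2$, so it suffices to approximate each within $c\delta$.

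Pad the submatrix with zeros to order $N$ and apply Proposition 3. Restore the padding zeros by multiplying with diagonal matrices. This does not increase the error, and the result $X'$ still costs $O(\kappa(r,\delta))$. The complement of the two intervals has at least $9N$ coordinates in at most three intervals, so it contains an interval of size $3N$. Place $E_{12}(X')$ there, and conjugate by two exchanges to move the submatrix to its required position. □

### 6.5 Proof of Theorem 1

*Proof of the upper bound.* Let $A=U\Sigma V^*\in\mathcal A(\sigma)$ be an SVD, and let $\Sigma_k$ keep the first $k$ singular values. Then $\|A-U\Sigma_kV^*\|<\epsilon$.

Only the first $k$ columns of $U$ now matter. By Householder elimination, we may assume $U=H_1\cdots H_k$, where $H_j$ is unitary, fixes the first $j-1$ coordinates, and satisfies $\operatorname{rank}(H_j-I)\le1$. Let $t=\lfloor\log k\rfloor$. Grouping the indices $2^i\le j<2^{i+1}$ gives $U=U_0\cdots U_t$, where $U_i$ acts on the coordinates $2^i,\dots,n$ and $\operatorname{rank}(U_i-I)\le2^i$.

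Apply Proposition 4 on these coordinates to get $U_i'$ with accuracy
$$\delta_i=\frac{2^{i-t}\epsilon}{12\,\sigma_{2^i}}.$$
Since $\sum_i\delta_i\le1/6$, all partial products of $U'=U_0'\cdots U_t'$ have norm at most $2$. The first $2^i-1$ columns of $(U_i'-U_i)U_{i+1}\cdots U_t$ vanish, so telescoping gives
$$\|(U'-U)\Sigma_k\|\le2\sum_i\delta_i\sigma_{2^i}\le\epsilon/3.$$
Up to a constant, $\ell(U')$ is at most
$$\sum_{i=0}^t2^i\min\Big\{1,\frac{\log(2\sigma_{2^i}/\epsilon)+t-i+3}{i+1}\Big\}.$$
The terms with $i+1\le\frac12\log(2k)$ sum to at most $\sqrt{2k}$. As $\psi_j$ is nonincreasing, the others sum to at most
$$2\sum_i2^i\psi_{2^i}+\frac2{\log(2k)}\sum_i2^i(t-i+3)\le4\Psi+O\Big(\frac k{\log(2k)}\Big).$$
Since $\Psi\ge k/\log(2k)$, we get $\ell(U')=O(\Psi)$. Construct $V'$ in the same way. Then
$$\|A-U'\Sigma_kV'^*\|<\epsilon+\epsilon/3+2\epsilon/3=2\epsilon.$$
The inequality is strict, so Lemma 1 completes the proof. □

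*Proof of the lower bound.* We use Warren's bound in the form given by Goldberg & Jerrum (1995): $p\ge v$ real polynomials of degree at most $m$ in $v$ variables take at most $(8emp/v)^v$ sign patterns in $\{-,0,+\}^p$.

Rescale so that $\epsilon=1$, and let $m=m(\sigma,1/2)$. As $\Psi\le k$, we may assume $m\le k$. Put $\gamma_j=\min\{\sigma_j,k\}\in[1,k]$ for $j\le k$, so that $\sum_j\log(2\gamma_j)=\Psi\log(2k)$. Let $\mathcal B$ be the operator-norm unit ball of $\mathbb R^{n\times k}$, and let $\mathcal K=\mathcal B\operatorname{diag}(\gamma)$.

Each $X\in\mathcal K$, padded with zero columns, lies in $\mathcal A(\sigma)$. So $\|X-Y\|\le1/2$, where $Y$ is the real part of the first $k$ columns of some alternating product of $m$ factors. In particular, $\|Y\|_F^2\le4k^3$. We cover the set of these matrices $Y$ at two scales, which avoids a loss of $\log n$.

First let $h=4k^{3/2}/\sqrt n$, and round $Y/h$ to a nearest integer matrix $z$. Since $|z_{ij}|\le2|Y_{ij}|/h$, we have $\sum|z_{ij}|\le\sum z_{ij}^2\le n$. Thus the matrices $Y$ lie in at most $\binom{2nk+n}{n}\le(3ek)^n$ cubes of side $h$.

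Next cut each side of such a cube into $16k^2$ equal parts. The small cubes have Frobenius diameter $1/4$. Fix the type of the first factor. A small cube containing $Y$ is then determined by the signs of $nk(16k^2+1)$ polynomials of degree at most $m$ in the $2mn$ real parameters of the product. By Warren's bound, $(200k^3)^{2mn}$ small cubes suffice within each large cube.

Hence $\mathcal K$ is covered by $2(3ek)^n(200k^3)^{2mn}$ translates of $\frac34\mathcal B$. Comparing volumes,
$$\prod_{j\le k}(4\gamma_j/3)^n\le2(3ek)^n(200k^3)^{2mn}.$$
Finally, $\log(4\gamma/3)\ge\frac25\log(2\gamma)$ for $\gamma\ge1$. Taking logarithms and dividing by $n$ gives
$$\tfrac25\Psi\log(2k)\le\log(6ek)+2m\log(200k^3)\le21m\log(2k),$$
so $m\ge\Psi/53$. □
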